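# How Many Penalty Values Does the Set Covering Machine with Data-Dependent Rays Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set covering machine greedily builds a conjunction of at most $s$ rays, with a penalty $p$ for each rejected positive example. Kestler, Lindner and Müller select $p$ from a grid whose size is quadratic in the sample size $m$ for balanced classes. We determine how far this search can be shortened in the worst case. For fixed $s$, the largest number of classifiers obtained from one sample by varying $p$ is $\Theta(m^{2-2(2/3)^s})$, and $m^{2/3}$ genes suffice to attain it. With up to $m^2$ genes, the constants are independent of $s$ for $s\le\lceil\log_{3/2}\log_2m\rceil$, and at the end of this range the count is $\Theta(m^2)$. For fixed $s\ge2$, finding the output with the fewest training errors requires $\Theta(m^2)$ values on a grid chosen in advance, and $\Theta(m^{2-2(2/3)^{s-1}})$ runs for an adaptive search that uses the machine as a black box. These two lower bounds hold even if the training error has to be minimized only within a constant factor.

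## 1 Background

Diagnostic rules for gene expression profiles are easiest to interpret when they compare a few genes with thresholds. The set covering machine (SCM) of Marchand and Shawe-Taylor [1], which extends an algorithm of Haussler [2], constructs short conjunctions greedily. It has two parameters: a bound $s$ on the number of features, and a penalty $p$ that weighs errors on positive examples against errors on negative ones.

Kestler, Lindner and Müller [3] apply the SCM to data-dependent rays and prove a sample compression bound for it. Their procedure SCM.3 uses this bound for model selection. For a sample with $m_p$ positive and $m_n$ negative examples, it runs the machine with $p=\infty$ and with every fifth fraction $i/j$, $i\le m_n$, $j\le m_p$. The choice of grid is natural, since two rays can exchange their ranks only at such fractions. It does, however, take on the order of $m_pm_n$ runs, and one may ask how many are needed.

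For one round the answer is classical. The optimal rays form a convex lattice polygon, and Jarník's argument [4] bounds its number of vertices by $O((m_pm_n)^{1/3})$. The same argument is used in parametric sequence alignment [5], and the method of Eisner and Severance [6] finds all the vertices. Long solution paths are also known for other exactly solved optimization problems [7,8]. These results do not cover a greedy sequence of optimizations, in which each choice changes the next problem.

For greedy algorithms with one parameter, Gupta and Roughgarden [9] count all possible crossings of scores, which here leads back to the quadratic grid. They also give independent set instances on which only a narrow parameter interval is good. Balcan, Seiler and Sharma [10] enumerate the parameter regions of several algorithms in output-sensitive time. We know of no earlier subquadratic bound for two or more rounds of the SCM, and of no superlinear lower bound on the number of its outputs.

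In this paper we find the exact exponent for every number of rounds. Let

$$\gamma_s=1-(2/3)^s,\qquad\text{so that}\qquad 3\gamma_s=1+2\gamma_{s-1}.$$

We show that the SCM has $O((m_pm_n)^{\gamma_s})$ outputs, and that the output with the fewest training errors can be found in $O((m_pm_n)^{\gamma_{s-1}})$ runs. We then construct samples showing that, for fixed $s$ and in terms of $m$, neither bound can be improved. The main construction makes the machine multiply $2\times2$ matrices: each selected ray thins out the examples so that the next round faces a new convex polygon.

## 2 The Set Covering Machine with a Varying Penalty

Let $S$ consist of $m=m_p+m_n$ labeled examples from $\mathbb R^n$, with both labels present, and put $M=m_pm_n$. We call the coordinates *genes*. As in [3, Sect. 2.2], a positive example $\mathbf x_i$ and a gene $j$ define a ray that *rejects* $\mathbf x$ if $(\mathbf x)_j<(\mathbf x_i)_j$. Figure 1 recalls the algorithm.

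> **Algorithm SCM**$(S,s,p)$
>
> Initially all examples remain. Repeat at most $s$ times:
> 1. For each ray $h$, let $Q_h$ and $R_h$ be the remaining negative and positive examples that $h$ rejects.
> 2. Choose a ray of largest *usefulness* $|Q_h|-p|R_h|$, breaking ties by a fixed order of the pairs $(i,j)$.
> 3. If $Q_h$ is empty, stop. Otherwise select $h$ and remove $Q_h\cup R_h$.
>
> Return the conjunction of the selected rays.

**Fig. 1.** The SCM with data-dependent rays

A ray placed at the least value of a gene among the positive examples has $R_h=\emptyset$. Hence the largest usefulness is never negative, and the machine stops only at a ray with $Q_h=R_h=\emptyset$. We may pretend that it then keeps choosing this ray. The value $p=\infty$ acts like any $p>m_n$, so we take $0<p<\infty$. A *run* is one execution of the machine. It reveals the selected rays and their sets $Q_h,R_h$.

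For finite $p$, the authors of [3] also restrict the candidate rays according to the current compression set. All our results hold with or without this restriction. The upper bounds use only that the candidates are determined by the earlier selections and include a ray with $R_h=\emptyset$. In the lower bounds all selected rays come from a single positive example, and the restriction never excludes them.

### 2.1 The Number of Classifiers

We divide the penalties into open intervals called *cells*, such that the first $t$ rounds coincide throughout a cell of level $t$. The only cell of level $0$ is $(0,\infty)$. On a cell of level $t-1$, the largest usefulness in round $t$,

$$\varphi(p)=\max_h\,(|Q_h|-p|R_h|),$$

is convex and piecewise linear. Its *kinks* inside the cell split it into cells of level $t$. On each of these the set of maximizers is constant, and so is the selected ray. Let $N_t$ be the number of cells of level $t$.

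**Theorem 1.** *For every sample and every $s$ we have $N_s\le64M^{\gamma_s}$. The SCM has at most $128M^{\gamma_s}$ different outputs as $p$ varies.*

*Proof.* At a kink, $\varphi$ passes from a line $Q-pR$ to a line $Q'-pR'$. The kink equals $a/b$, where $a=Q-Q'$ and $b=R-R'$ are positive integers. Within one cell these differences telescope, so the $a$'s sum to at most $m_n$ and the $b$'s to at most $m_p$. All kinks of all levels are different numbers, so their pairs $(a,b)$ are different. In particular $N_t\le M+1$.

Put $N=N_{t-1}$, and suppose that round $t$ creates $g>0$ kinks. Fewer than $g/3$ of them have $a>3Nm_n/g$, and fewer than $g/3$ have $b>3Nm_p/g$. The other pairs lie in a box with at most $9N^2M/g^2$ positive integer points. Thus $g^3\le27N^2M$. Since $g>0$ implies $N\le M$, we obtain

$$N_t=N+g\le4N_{t-1}^{2/3}M^{1/3}.\tag{1}$$

Inequality (1) also holds if $g=0$. Induction from $N_0=1$ gives $N_t\le64M^{\gamma_t}$. Each of the $N_s$ cells and $N_s-1$ kinks contributes one output. ∎

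### 2.2 Searching for the Penalty

The cells can be found by applying the method of [6] round by round. For minimizing the training error, the last round need not be resolved.

**Theorem 2.** *For every sample and every $s\ge1$, all outputs can be found with at most $256M^{\gamma_s}$ runs. An output with the fewest training errors can be found with at most $256M^{\gamma_{s-1}}+1$ runs.*

*Proof.* Let $\eta=1/(2m_p^2)$. The *probes* of a cell $(\alpha,\beta)$ are $\alpha+\eta$ and $\beta-\eta$, the latter replaced by $m_n+1$ if $\beta=\infty$. Kinks have denominators at most $m_p$. Hence runs at the probes reveal the first and last linear pieces of $\varphi$ on the cell.

Let $\psi\le\varphi$ be the maximum of the lines seen so far for this cell. While $\psi$ has an untried kink in the cell, run the machine there and add the line obtained. If the point is not a kink of $\varphi$, then $\varphi>\psi$ there, and the run reveals a new linear piece of $\varphi$. So if $\varphi$ has $g$ kinks in the cell, at most $2g$ such runs occur. At the end, $\psi$ and $\varphi$ agree near both ends of the cell and at every kink of $\psi$. By convexity they agree on the whole cell, and every kink has been tried.

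Do this level by level until the cells of level $t$ are known, and run their probes. Every probe used is a probe of a cell of level $t$. The total is therefore at most $2N_t+2(N_t-1)\le4N_t$ runs. Taking $t=s$ proves the first claim.

For the second claim take $t=s-1$ and add a run at $p=1$. Consider a cell of level $s-1$, and let $\lambda_p$ be the line selected in round $s$ under penalty $p$. This round lowers the number of errors by $\lambda_p(1)$. If the cell contains $1$, then $p=1$ maximizes this gain.

If the cell is $(\alpha,\beta)$ with $\alpha\ge1$, the first linear piece has both the largest value at $\alpha$ and the smallest slope among the lines $\lambda_p$. It thus has the largest value at $1$, and the left probe is optimal. Symmetrically, the right probe is optimal if $\beta\le1$. All penalties outside these cells are kinks that have been tried. ∎

## 3 Lower Bounds from Artificial Data

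In this section, classifiers are counted as different only if they label the training sample differently. We write $[K]=\{1,\dots,K\}$.

We use two elementary facts (see [11] for Farey fractions). First, at least $L^2/2$ pairs in $[L]^2$ are coprime, because the reciprocal squares of the primes sum to less than $1/2$. Second, consecutive reduced fractions with denominators $b,b'\le q$ satisfy $b+b'>q$ and differ by $1/(bb')$.

### 3.1 From Sets to Genes

It is convenient to describe a ray by the set that it rejects.

**Lemma 1.** *Let $H_1,\dots,H_n$ be subsets of a set of labeled examples. After adding one positive example $\mathbf x_0$, one can define $n$ genes with values in $\{0,1,2\}$ with the following property. As long as some $H_j$ has positive usefulness, the SCM selects a ray at $\mathbf x_0$ whose rejected set is a most useful $H_j$.*

*Proof.* Let gene $j$ be $0$ on $H_j$, $1$ at $\mathbf x_0$, and $2$ elsewhere. Its rays reject $\emptyset$, $H_j$ or $H_j\cup\{\mathbf x_0\}$. The first has usefulness $0$. The third is worse than the second while $\mathbf x_0$ remains, so $\mathbf x_0$ is never removed. ∎

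Positive examples outside all the sets have no effect. We use them to pad a sample to size exactly $m$.

Next we prescribe which sets compete in which round. A *menu* is a list of subsets of a labeled set $E$, at least one of which contains no positive example. Given menus $\mathcal M_1,\dots,\mathcal M_s$, the *menu process* chooses in round $t$ a most useful entry of $\mathcal M_t$ and removes its examples. Ties are broken by a fixed order.

**Lemma 2.** *If $E$ has at most $\nu$ negative examples, there is a sample with at most $|E|+s^2(\nu+1)+1$ examples, and one gene per menu entry, on which the SCM follows the menu process for every $p>0$. It makes no errors outside $E$.*

*Proof.* Add disjoint blocks $B_t$ of $(s-t+1)(\nu+1)$ negative examples. Adjoin $B_t$ to every entry of $\mathcal M_t$, and apply Lemma 1.

Inductively, exactly the blocks $B_1,\dots,B_{t-1}$ have been removed before round $t$. Some entry of $\mathcal M_t$ has usefulness at least $|B_t|>\nu$. Entries of earlier menus have usefulness at most $\nu$, and entries of later menus at most $|B_{t+1}|+\nu<|B_t|$. Within $\mathcal M_t$, the block changes no comparison. ∎

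### 3.2 Samples with Few Genes

To meet the bound (1), a typical cell needs a convex polygon of its own, with all slopes inside that cell. There are many more cells than genes, so the same genes must describe a different polygon after each history. The next lemma achieves this.

**Lemma 3.** *Let $L_1,\dots,L_\ell$ be positive integers with $L_1\cdots L_{t-1}L_t^3\le\mu$ for all $t$. There are a labeled set $E$ with $|E|\le9\ell4^\ell\mu$ and menus*

$$\mathcal M_t=(\emptyset,H_{t,1},\dots,H_{t,K_t}),\qquad L_t^2/2\le K_t\le L_t^2+1,$$

*with the following property. For every $\sigma\in[K_1]\times\dots\times[K_\ell]$ there is a nonempty open interval of penalties in $(1,2)$ on which the menu process chooses $H_{1,\sigma_1},\dots,H_{\ell,\sigma_\ell}$ without ties. Different $\sigma$ remove different subsets of $E$.*

*Proof.* *The intervals.* Call $a/b$ the slope of the column vector $(a,b)$. List the vectors in $\{0,\dots,L_t\}^2$ with coprime entries by decreasing slope:

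$$v^t_0=(1,0),\ v^t_1,\ \dots,\ v^t_{K_t}=(0,1).$$

Then $K_t$ lies in the stated range. Let $T^t_i$ be the matrix with columns $v^t_{i-1},v^t_i$, and let $T^0$ have columns $(2,1),(1,1)$. All these matrices have nonnegative entries and positive determinant, so they preserve the order of slopes.

Let $I(\sigma_1,\dots,\sigma_t)$ be the open interval between the slopes of the columns of $T^0T^1_{\sigma_1}\cdots T^t_{\sigma_t}$. For $t=0$ it is $(1,2)$. Given $\sigma_1,\dots,\sigma_{t-1}$, put

$$(a_j,b_j)=T^0T^1_{\sigma_1}\cdots T^{t-1}_{\sigma_{t-1}}v^t_j.\tag{2}$$

These are vectors of positive integers. Their slopes decrease from the right end of $I(\sigma_1,\dots,\sigma_{t-1})$ to its left end, and

$$I(\sigma_1,\dots,\sigma_{t-1},i)=(a_i/b_i,\ a_{i-1}/b_{i-1}).$$

In particular, the intervals are nested.

*The examples.* We build a pool $E_t$ for each round. For each

$$j\in[K_t-1],\qquad c=(c_0,\dots,c_t)\in\{1,2\}^{t+1},\qquad\omega\in[2L_1]\times\dots\times[2L_{t-1}],$$

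it contains $T^0[c_0,c_1]\cdot v^t_j[c_t]$ examples of type $(j,c,\omega)$. They are negative if $c_0=1$ and positive if $c_0=2$. *Block $j$* of $E_t$ consists of the examples with index $j$ and with $\omega_u\le L_u$ for all $u<t$. We have

$$|E_t|\le L_t^2\cdot2^{t+1}\cdot2^{t-1}L_1\cdots L_{t-1}\cdot2L_t\le2\cdot4^t\mu.$$

So the pools together contain $e\le3\cdot4^\ell\mu$ examples. For each $t$ add a set $X_t$ of $2e$ negative examples. The resulting set $E$ has $|E|\le3\ell e$, as required.

*The menus.* The set $H_{t,i}$ consists of

1. the set $X_t$;
2. blocks $1,\dots,i-1$ of $E_t$;
3. the examples in the later pools $E_{t'}$, $t'>t$, with $\tau<\omega_t\le\tau+L_t$, where $\tau=T^t_i[c_t,c_{t+1}]$.

Since $0\le\tau\le L_t$, part 3 removes exactly half of the values of $\omega_t$. Of the values at most $L_t$, it leaves exactly $\tau$.

*The choices.* Let $p\in I(\sigma_1,\dots,\sigma_\ell)$, and suppose that the first $t-1$ rounds have followed $\sigma$. The number of remaining examples in block $j$ of $E_t$ with a given $c_0$ is

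$$\sum_{c_1,\dots,c_t}T^0[c_0,c_1]\Big(\prod_{u<t}T^u_{\sigma_u}[c_u,c_{u+1}]\Big)v^t_j[c_t].$$

This is the matrix product (2). Hence $a_j$ negative and $b_j$ positive examples remain in that block.

Whether an example of a later pool remains does not yet depend on its $\omega_t$. So part 3 contains exactly half of the remaining examples of each label in the later pools, whatever $i$ is. The usefulness of $H_{t,i+1}$ minus that of $H_{t,i}$ is therefore $a_i-pb_i$. This is positive for $i<\sigma_t$ and negative for $i\ge\sigma_t$. Also, $H_{t,\sigma_t}$ has usefulness at least $2e-pe>0$, so it beats $\emptyset$. It is thus the unique best entry.

Finally, suppose that $\sigma$ and $\sigma'$ first differ at $t$, with $\sigma_t<\sigma'_t$. The examples that remain in block $\sigma_t$ of $E_t$ before round $t$ are removed under $\sigma'$ and never removed under $\sigma$. ∎

For $\mu\ge1$, the choice $L_t=\lfloor\mu^{(1/3)(2/3)^{t-1}}\rfloor$ satisfies the hypothesis of Lemma 3, since $\gamma_{t-1}+(2/3)^{t-1}=1$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, it gives

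$$K_1\cdots K_\ell\ge8^{-\ell}\mu^{2\gamma_\ell},\qquad K_t+1\le3\mu^{2/3}.\tag{3}$$

**Theorem 3.** *Let $s\ge1$ and $m\ge27s^34^s$. There is a sample with $m$ examples and at most $m^{2/3}$ three-valued genes on which the SCM with $s$ rounds outputs at least*

$$8^{-s}\left(\frac m{27s^34^s}\right)^{2\gamma_s}$$

*different classifiers as $p$ ranges over $(1,2)$.*

*Proof.* Apply Lemma 3 with $\ell=s$ and $\mu=m/(27s^34^s)$, and then Lemma 2. At most $3s^2\cdot9s4^s\mu=m$ examples are needed. By (3), the number of classifiers is as claimed and the number of genes is at most $3s\mu^{2/3}\le m^{2/3}$. ∎

For three-valued genes and fixed $s$, the order $m^{2/3}$ is also necessary. With $n$ such genes we have $N_1\le3n$. Then (1) gives $N_s\le64(3n)^{(2/3)^{s-1}}M^{\gamma_{s-1}}$, which is $o(m^{2\gamma_s})$ if $n=o(m^{2/3})$. More rounds can, however, make up for fewer genes.

**Corollary 1.** *For every $\varepsilon>0$ and all large $m$, there is a sample with $m$ examples and $O_\varepsilon(\log m)$ genes on which the SCM, for some $s=O(\log m)$, outputs at least $m^{2-\varepsilon}$ different classifiers.*

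*Proof.* Take all $L_t$ equal to a constant $L$, and $\mu=L^{s+2}$. Choose the largest $s$ with $27s^34^sL^{s+2}\le m$, so that $s\sim\log m/\log(4L)$. Lemmas 2 and 3 give at most $s(L^2+2)$ genes and at least $(L^2/2)^s$ classifiers. Now choose $L$ with $\log(L^2/2)/\log(4L)>2-\varepsilon$. ∎

### 3.3 Samples with Many Genes

Theorem 3 loses a constant factor in each round. This loss can be avoided by giving each cell its own gene.

**Theorem 4.** *For all sufficiently large $m$ and all $1\le s\le\lceil\log_{3/2}\log_2m\rceil$, there is a sample with $m$ examples and at most $m^2$ three-valued genes on which the SCM outputs at least $2^{-49}m^{2\gamma_s}$ different classifiers. For the largest such $s$, this is at least $2^{-51}m^2$.*

*Proof.* Put $\mu=2^{-19}m$, and for $t\in[s]$ put

$$q_t=\lceil4^{t-s}\mu^{\gamma_t}\rceil,\qquad\theta_t=2^{s-t+6},\qquad W_t=2^{t+14}\lceil2^{-s}\mu\rceil.$$

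The number $4^s$ is polylogarithmic in $m$. So for large $m$,

$$128\cdot4^{t-1}\le q_t\le2\cdot4^{t-s}\mu^{\gamma_t},\qquad\sqrt m\le2^{14+t-s}\mu\le W_t\le2^{15+t-s}\mu.$$

*The intervals.* The fractions with denominator at most $q_t$ cut $(1,17/16)$ into open *$t$-gaps*. The whole interval is the only $0$-gap. For $t\ge1$, every $t$-gap lies in a $(t-1)$-gap, its *parent*, and we call it *long* if its length exceeds $\theta_t/q_t^2$. A gap is *live* if neither it nor any of its ancestors is long.

If $b$ is the smaller denominator at the ends of a $t$-gap, its length is less than $2/(bq_t)$. For a long gap this forces $b<2q_t/\theta_t$. At most $b/16$ fractions in $(1,17/16]$ have denominator $b$, and the gap next to $1$ has length $1/q_t$. The long $t$-gaps thus have total length at most

$$\frac1{q_t}+\sum_{b<2q_t/\theta_t}\frac b{16}\cdot\frac4{bq_t}\le\frac1{q_t}+\frac1{2\theta_t}.$$

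The sum over $t$ is at most $1/32$. So the live $s$-gaps have total length at least $1/32$. Each has length at most $64/q_s^2$, and their number is at least $2^{-11}q_s^2\ge2^{-49}m^{2\gamma_s}$. The number of gaps of all positive levels is at most $\sum_tq_t^2/16\le m^2$.

Let $v$ be a live $(t-1)$-gap, of length $|v|$. Let $a_1/b_1>a_2/b_2>\cdots$ be the reduced fractions that cut it into $t$-gaps. There are at most $|v|q_t^2$ of them, so

$$\sum_jb_j\le|v|q_t^3\le W_t.\tag{4}$$

For $t=1$ the last inequality is immediate. For $t\ge2$ it follows from $\theta_{t-1}q_t^3/q_{t-1}^2\le2^{14+t-s}\mu$, where we use $3\gamma_t-2\gamma_{t-1}=1$.

If $w$ is the $i$-th $t$-gap from the right in $v$, put $a(w)=\sum_{j<i}a_j$ and $b(w)=\sum_{j<i}b_j$. By (4), $b(w)\le W_t$, $a(w)\le2W_t$, and

$$|a(w)-pb(w)|\le W_t/16\qquad\text{for }1<p<17/16.\tag{5}$$

*The sets.* For each level $t$ take four disjoint pools:

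- an ordered pool $F_t$ of $2W_t$ negative examples;
- an ordered pool $G_t$ of $W_t$ positive examples;
- a pool $Z_t$ of $17W_t/16$ negative examples;
- a pool $Y_t$ of $2W_t$ positive examples.

Together with $\mathbf x_0$, these are at most $7\cdot2^{16}\mu+1\le m$ examples.

Give each live $t$-gap $w$ a set $C_w\subset Y_t$ of size $W_t$, such that $|C_w\setminus C_{w'}|\ge W_t/4$ for different live $t$-gaps $w,w'$. To see that this is possible, split $Y_t$ into pairs and let each $C_w$ take a random member of each pair. By Hoeffding's inequality [12], the failure probability is at most $m^4e^{-W_t/8}<1$. For the $0$-gap let $C_w=\emptyset$.

For a live $t$-gap $w$ with parent $v$, let $H_w$ consist of $Z_t$, $C_w$, $C_v$, the first $a(w)$ members of $F_t$, and the first $b(w)$ members of $G_t$. Apply Lemma 1 to these sets.

*The choices.* Let $p$ lie in the live gaps $w_0\supseteq w_1\supseteq\dots\supseteq w_s$, and suppose that $H_{w_1},\dots,H_{w_{t-1}}$ have been selected. Then the pools of level at least $t$ are intact, and for $u<t$ the pool $Y_u$ has lost exactly $C_{w_u}$. Consider a live $u$-gap $w$ with parent $v$.

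Suppose first that $u\ge t$. The pools of level $u$ contribute

$$(17/16-p)W_u+a(w)-pb(w)<W_u/8\tag{6}$$

to the usefulness of $H_w$. If $v\ne w_{t-1}$, at least $W_{u-1}/4=W_u/8$ positive examples of $C_v$ remain, so the usefulness is negative. If $v=w_{t-1}$, the usefulness equals the left side of (6). The terms $a_j-pb_j$ are positive exactly for the fractions to the right of $p$. So among these gaps, $w_t$ is the unique best, and its usefulness is positive.

Now suppose that $u<t$. If $w=w_u$, nothing of $H_w$ remains. Otherwise $Z_u$ is gone, and the pools $F_u,G_u$ contribute

$$(a(w)-a(w_u))_+-p\,(b(w)-b(w_u))_+\le W_u/8,$$

by (5) and the inequality $x_+-y_+\le(x-y)_+$. At least $W_u/4$ positive examples of $C_w$ remain, so the usefulness is negative.

Hence round $t$ selects $H_{w_t}$. Different live $s$-gaps give different classifiers on $Y_s$. The last claim holds because $(2/3)^s\le1/\log_2m$ implies $m^{2\gamma_s}\ge m^2/4$. ∎

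The experiments in [3] use rays of both orientations. Theorems 1 and 2 hold for these unchanged. Theorems 3 and 4 carry over after adding $m$ positive examples with value $2$ in every gene. A reversed ray then rejects either nothing or all of the added examples, so for $p>1$ it is never selected.

### 3.4 Application to Model Selection

A large number of outputs would matter little if they were all about equally accurate. We now show that any prescribed sequence of menu choices can be made the only good one.

Fix $s\ge2$ and an integer $k$ with

$$9s4^s\le k\le m/(48s^3).\tag{7}$$

Call an output *good* if it makes at most $k$ training errors, and *bad* if it makes at least $m/(24s^3)$.

**Lemma 4.** *Let $|E|\le k$, and let $\mathcal M_1,\dots,\mathcal M_{s-1}$ be menus on $E$ with at most $k$ entries each. For every choice $\sigma$ of one entry from each menu, there is a sample $S_\sigma$ of size $m$ such that, for every $p>0$:*

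1. *if the menu process chooses $\sigma$, the output of the SCM is good;*
2. *otherwise the output is bad, and the run does not depend on $\sigma$.*

*There are two more genes than menu entries. The labels depend only on $E,k,m$ and $s$.*

*Proof.* Let $f$ be least with $2^f>k$, so that $1\le2^{f-2}\le k/2$. Let $\Lambda$ be the largest multiple of $2^{f-2}$ not exceeding $m/(24s^3)$. Then $\Lambda\ge m/(48s^3)\ge k$.

For $t<s$ add a pool $Y_t$ of $12\Lambda$ negative examples, divided equally among the types $(y,c)\in\mathbb F_2^f\times[3]$. Assign different nonzero vectors $z\in\mathbb F_2^f$ to the entries of $\mathcal M_t$. Adjoin to each entry the examples of $Y_t$ with $\langle y,z\rangle=1$. Every entry gains $6\Lambda$ negative examples, so the menu process is unchanged.

Add a last menu with two entries $J_\sigma$ and $D$. For each $t$, the set $J_\sigma$ contains the half of $Y_t$ that is not in the entry $\sigma_t$. The set $D$ contains all examples of the pools $Y_t$, except those of $Y_1$ with $c=1$.

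After $s-1$ rounds, $D$ misses exactly $2\Lambda$ of the remaining examples in these pools. If the process has followed $\sigma$, then $J_\sigma$ misses none. It is chosen, and errors occur only in $E$. If the process has deviated in round $t$, then $J_\sigma$ misses a quarter of $Y_t$, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. This is $3\Lambda$ examples, so $D$ is chosen, and at least $2\Lambda\ge m/(24s^3)$ errors remain.

Apply Lemma 2 with $\nu=k+12\Lambda(s-1)$. At most $(s^2+1)(\nu+1)\le24s^3\Lambda\le m$ examples are needed. Only the gene for $J_\sigma$ depends on $\sigma$. ∎

A *black-box search* knows the labels, may use randomness, and learns about the genes only from runs at penalties of its choice. The searches of Theorem 2 are of this kind.

**Theorem 5.** *Assume $s\ge2$ and (7). There are two families of samples of size $m$, with common labels within each family, such that on every sample some output is good and every other output is good or bad. They have the following properties.*

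*(a) The first family has at most $m^{2/3}$ genes. A black-box search that makes at most $q$ runs and obtains a good output with probability at least $1/2$ on each member satisfies*

$$q\ge8^{-s}\left(\frac k{9s4^s}\right)^{2\gamma_{s-1}}.$$

*(b) The second family has $s+3$ genes. A fixed set of penalties that gives a good output on each member has at least $\lfloor k/6\rfloor^2/8$ elements.*

*Proof.* (a) Apply Lemma 3 with $\ell=s-1$, $\mu=k/(9s4^s)$ and the $L_t$ that give (3). Then $|E|\le k$, and each menu has at most $3\mu\le k$ entries. Take the samples $S_\sigma$ of Lemma 4 for $\sigma\in[K_1]\times\dots\times[K_{s-1}]$. They have at most $3s\mu^{2/3}\le m^{2/3}$ genes, and each has a good output.

Fix the random choices of the search, and answer all its runs as in case 2 of Lemma 4. This determines a list of at most $q$ penalties. On any $S_\sigma$, the search follows this list until its first good output. Each penalty is good for at most one $\sigma$, so the search succeeds on at most $q$ members of the family. Averaging over the random choices gives $q\ge K_1\cdots K_{s-1}/2$, and (3) applies.

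(b) Let $L=\lfloor k/6\rfloor$, and let $E$ have $4L$ negative and $2L$ positive examples. The fractions with denominator at most $L$ cut $[1,2]$ into at least $L^2/4$ intervals. For one such interval $[a'/b',a/b]$, let $\mathcal M_1=(\emptyset,H,H')$. Here $H$ has $a$ negative and $b$ positive examples, and $H'$ has $a+a'$ negative and $b+b'$ positive examples. Let the other menus contain only $\emptyset$.

The process chooses $H$ for every $p$ in the interior of the interval, and for no $p$ outside the closed interval. Apply Lemma 4 with $\sigma=(H,\emptyset,\dots,\emptyset)$. A successful set of penalties must meet every one of the closed intervals, and a penalty lies in at most two of them. ∎

Take $k=\lfloor\varepsilon m\rfloor$ for a small constant $\varepsilon>0$. The ratio of bad to good error counts is at least $1/(24s^3\varepsilon)$, which can exceed any given constant. For the upper bounds we have Theorem 2, and the grid consisting of all fractions $i/j$ together with one point from each interval that they cut out. This yields the following.

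**Corollary 2.** *Fix $s\ge2$ and $C\ge1$. Consider finding an output whose training error is at most $C$ times the least attainable by varying $p$. In the worst case over samples of size $m$, this takes $\Theta(m^{2\gamma_{s-1}})$ runs for a black-box search, and $\Theta(m^2)$ values for a grid that depends only on $m_p$ and $m_n$.*

The lower bounds also apply to the selection rule of SCM.3. For an output with $d$ compression examples, $r$ genes and $k'$ errors, the bound of [3, Theorem 2] is

$$1-\exp\left(-\frac{1}{m-d-k'}\ln\frac{\binom md\binom nr\binom{m-d}{k'}}{\delta(d,r,k')}\right),$$

where $\delta(d,r,k')=\delta\,(6/\pi^2)^3((d+1)(r+1)(k'+1))^{-2}$. In our samples $d=1$, $r=s$ and $n\le m$.

Since $\binom N{k'}\ge(N/(N-k'))^{N-k'}$ for $k'<N$, the bound is at least $k'/m$. It is thus at least $1/(24s^3)$ for a bad output. For a good output and fixed $s,\delta$, it is $O(\varepsilon\log(1/\varepsilon))+o(1)$. So for small $\varepsilon$ and large $m$, minimizing the bound requires finding a good output.

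The worst-case orders for the first values of $s$ are as follows.

| | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| Different classifiers | $m^{10/9}$ | $m^{38/27}$ | $m^{130/81}$ |
| Black-box runs to minimize the training error | $m^{2/3}$ | $m^{10/9}$ | $m^{38/27}$ |
| Fixed grid to minimize the training error | $m^2$ | $m^2$ | $m^2$ |

## 4 Discussion and Conclusion

As a grid fixed in advance, the quadratic grid of [3] has the right order already for two rays. An adaptive search saves a polynomial factor for every fixed $s$, and Theorem 2 achieves the best exponent possible for a black-box search. The saving shrinks quickly as rays are added. With about $\log_{3/2}\log_2m$ rays, one sample can produce a number of different classifiers proportional to the size of the whole grid.

This growth is caused by the greedy strategy. If the conjunction of $s$ rays with the largest total usefulness were computed exactly, there would be only one convex function of $p$. The argument for (1) would then give $O(m^{2/3})$ linear pieces for every $s$.

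The results are worst-case and asymptotic. The samples are artificial, and the constants are too large to say anything about a data set as small as the pancreas data of [3]. Theorem 5(a) concerns searches that observe runs of the machine, and is not a running time bound for algorithms that inspect all genes directly. It remains open how many classifiers are possible for fixed $s$ with far fewer than $m^{2/3}$ real-valued genes.
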